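\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}[example]{Definition}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{lemma}[example]{Lemma}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ax}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\LO}{\ensuremath{\mathsf{L}^{O}_{\mathit{PAKC}}}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Experiments from the Inside Out:\\
A short completeness proof for a logic of observed interventions}
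\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbero, Schulz, Vel\'azquez-Quesada and Xie proposed a logic for a single
agent who intervenes on a finite recursive causal model and observes some of
its variables. This paper gives a short, self-contained proof that their axiom
system is strongly complete. The proof needs no complexity measures and no
prior completeness theorem. The soundness half of their result requires a
qualification: the axiom that merges two consecutive interventions can fail
for formulas about knowledge. We give a counterexample, and we prove soundness
with that axiom confined to formulas without the knowledge operator.
Completeness uses only its atomic instances. The argument also covers their
three logics without observables.
\end{abstract}

\section{Introduction}\label{sec:intro}

An experiment changes the world, and it changes what the experimenter knows.
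The first kind of change is the subject of the logic of causal models
\citep{GP98,Hal00,Bri12}, and the second that of dynamic epistemic logic
\citep{Pla89}. Continuing the work of \citet{BSSVX20}, \citet{BSVX21} treat
both in a language with interventions, knowledge and announcements. In their
semantics the agent learns the values of certain variables, the
\emph{observables}, whenever she intervenes. Their main result, Theorem~5.6,
states that an axiom system \LO{} is sound and strongly complete for recursive
models over a finite signature.\footnote{All numbering, and all comments on
that paper, refer to the extended version of November 2021.}

Their proof is long. It passes through the logics without observables, and
involves three auxiliary languages and four translations, each with a measure
of complexity. The translations deal with nested interventions from the
outside in, by merging two of them into one. A continuation of their
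flashlight example shows that this is also a source of trouble.

\begin{example}\label{ex:flash}
Sarah can see the button and the lamp of her flashlight, but not its battery,
which happens to be empty. She presses the button, sees no light, and lets go.
The flashlight is now as it would have been had she simply kept the button
released. Sarah, however, has found out that the battery is empty.
\end{example}

\noindent Thus the merging axiom is not sound for arbitrary formulas. We show
that it is sound for formulas that do not mention knowledge, and that the
system so restricted is still strongly complete. Completeness of the
unrestricted system follows at once. As in the original proof, the axiom saying
that observables are known is also taken with no intervention in front of it.

The completeness proof rests on two observations. First, an operator need only
be eliminated when its argument is already in normal form. Then interventions
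are merged only in front of atoms, announcements are never merged, and
structural induction suffices. Second, the outcome that a maximally consistent
set predicts for an intervention \emph{solves the equations} of that
intervention, by the composition axiom. Since the solution is unique, the
prediction is correct. This one-paragraph argument replaces a cut lemma and an
induction on the number of non-intervened endogenous variables, with separate
arguments for its two directions. What remains is the usual truth lemma for S5.

These ideas have precedents. Inside-out reduction is standard for public
announcements \citep[see][]{WC13}, and is discussed by
\citet[footnote~11]{BSSVX20}, whose language has neither observables nor
nested interventions. The canonical structural functions are those of
\citet{Hal00}, as adapted by \citet{BSVX21}. Closest to the second observation
are \citet{II19}. The proof of their Theorem~2 reads one valuation per
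intervention off a maximally consistent set and verifies it by induction along
a causal order; the proof of their Theorem~1 fixes all variables but one, as we
do, in a semantic setting. The S5 argument is from the textbooks
\citep[Chapter~4]{BRV01}. The contribution here is the short proof that results
for the logic with observables, together with the correction and the smaller
set of axioms that it yields.

Sections~\ref{sec:causal} and~\ref{sec:epistemic} recall the semantics.
Section~\ref{sec:limit} formalises Example~\ref{ex:flash},
Section~\ref{sec:axioms} states the theorems, and Section~\ref{sec:concl}
concludes. The Appendix contains the proofs, which assume only classical
propositional logic and Lindenbaum's lemma.

\section{Causal models}\label{sec:causal}

The definitions in this section and the next are those of \citet{BSVX21}, in
lighter notation.

\head{The structure.}
Fix a \emph{finite signature} $\langle\U,\V,\Ob,\R\rangle$. Here $\U$ and $\V$
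are disjoint sets of \emph{exogenous} and \emph{endogenous} variables, their
union $\W$ is finite and non-empty, $\Ob\subseteq\W$ is the set of
\emph{observables}, and each $Y\in\W$ has a finite non-empty range $\R(Y)$.

An \emph{assignment} is a partial function $i$ on $\W$ with $i(Y)\in\R(Y)$
whenever defined. It may be empty. A \emph{valuation} is a total assignment.
For $Y\notin\dom i$, the assignment $(i,Y{=}y)$ extends $i$ by giving $Y$ the
value $y$. The assignment $i;j$ has domain $\dom i\cup\dom j$, and agrees with
$j$ on $\dom j$ and with $i$ elsewhere. The restrictions of a valuation $\A$ to
$\Ob$ and to $\W\setminus\{V\}$ are written $\A|_{\Ob}$ and $\A|_{-V}$.

\begin{definition}[Causal model]
A family $\F$ of \emph{structural functions} provides, for each $V\in\V$, a map
$F_V$ from assignments with domain $\W\setminus\{V\}$ to $\R(V)$. A variable
$X$ is a \emph{parent} of $V$ if $F_V$ takes different values at two arguments
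that differ only at $X$. The family is \emph{recursive} if the parent relation
has no cycles. A valuation $\A$ \emph{complies} with $\F$ if
$\A(V)=F_V(\A|_{-V})$ for all $V\in\V$. A \emph{causal model} is a pair
$(\F,\A)$ in which $\F$ is recursive and $\A$ complies with $\F$.
\end{definition}

\head{Interventions.}
Given a recursive $\F$, a valuation $\A$ and an assignment $i$, the
\emph{$i$-equations} of $(\F,\A)$ are the following conditions on a valuation
$\B$, one for each variable:
\begin{equation}\label{eq:main}
\B(Y)=
\begin{cases}
i(Y) & \text{if } Y\in\dom i,\\
\A(Y) & \text{if } Y\in\U\setminus\dom i,\\
F_Y(\B|_{-Y}) & \text{if } Y\in\V\setminus\dom i.
\end{cases}
\end{equation}
They have exactly one solution. Indeed, $F_Y$ depends only on the parents of
$Y$ (change the other arguments one at a time), so the equations determine the
values successively in any order that lists parents first.

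\begin{definition}[Intervention]
The solution of \eqref{eq:main} is denoted by $\A_i$, with $\F$ left implicit.
For a set $C$ of valuations, $C_i:=\{\B_i\mid\B\in C\}$. The family $\F_i$
results from replacing $F_V$ by the constant $i(V)$ for each
$V\in\V\cap\dom i$.
\end{definition}

\noindent The pair $(\F_i,\A_i)$ is a causal model: no parents have been added,
and compliance follows from \eqref{eq:main}.

\section{Epistemic causal models with observables}\label{sec:epistemic}

The agent's uncertainty is given by the set of valuations she cannot rule out.

\begin{definition}[Pointed model]
A \emph{pointed model} is a triple $(\F,\T,\A)$, where $\F$ is recursive, $\T$
is a set of valuations that comply with $\F$ and agree with each other on
$\Ob$, and $\A\in\T$.
\end{definition}

\head{The language.}
Formulas are generated by
\[
\varphi::=Y{=}y\mid\neg\varphi\mid\varphi\land\varphi\mid K\varphi
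\mid[\varphi!]\varphi\mid[i]\varphi,
\]
where $Y\in\W$, $y\in\R(Y)$ and $i$ is an assignment. The formulas $Y{=}y$ are
the \emph{atoms}. The other connectives, $\top$ and $\bot$ are Boolean
abbreviations.

\begin{definition}[Semantics with observables]
The Boolean clauses are classical, and
\[
\begin{array}{lcl}
(\F,\T,\A)\models Y{=}y &\text{iff}& \A(Y)=y,\\
(\F,\T,\A)\models K\varphi &\text{iff}&
  (\F,\T,\B)\models\varphi\text{ for all }\B\in\T,\\
(\F,\T,\A)\models[\alpha!]\varphi &\text{iff}&
  \A\in\T^\alpha\text{ implies }(\F,\T^\alpha,\A)\models\varphi,\\
(\F,\T,\A)\models[i]\varphi &\text{iff}&
  (\F_i,(\T^{i,\A})_i,\A_i)\models\varphi,
\end{array}
\]
where $\T^\alpha:=\{\B\in\T\mid(\F,\T,\B)\models\alpha\}$ and
$\T^{i,\A}:=\{\B\in\T\mid\B_i|_{\Ob}=\A_i|_{\Ob}\}$.
\end{definition}

\noindent So an experiment keeps those possibilities that would have produced
the readings actually obtained. Each clause evaluates subformulas only at
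pointed models. We write $\Psi\models\varphi$ if every pointed model
satisfying all of $\Psi$ satisfies $\varphi$.

Two abbreviations are needed. The letter $o$ ranges over assignments with
domain $\Ob$, and $\Ob{=}o$ stands for $\bigwedge_{Y\in\Ob}Y{=}o(Y)$. For
distinct variables $X$ and $Y$, the formula $X\rightsquigarrow Y$ is the
disjunction of all formulas
\[
[j,X{=}x]Y{=}y\;\land\;[j,X{=}x']Y{=}y'
\]
with $\dom j=\W\setminus\{X,Y\}$, $x\neq x'$ and $y\neq y'$. By
\eqref{eq:main}, it is true exactly when $Y$ is endogenous and $X$ is a parent
of $Y$.

\section{Limitations of the merging axiom}\label{sec:limit}

The merging axiom is the scheme
\[
\ax{A_{[][]}}:\qquad [i][j]\varphi\leftrightarrow[i;j]\varphi.
\]
\citet{BSVX21} introduce it for the purely causal language, and their later
systems inherit it. In the presence of observables, their soundness argument
covers the instances without knowledge or announcements. Their translation
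$\mathrm{tr}_3$, on the other hand, uses the scheme for arbitrary $\varphi$.

\begin{proposition}\label{pro:counter}
There is a finite signature for which an instance of \ax{A_{[][]}} containing
$K$ is not valid.
\end{proposition}

\begin{proof}
Take binary variables $P$ (button), $B$ (battery) and $L$ (lamp), with
$\U=\{P,B\}$, $\V=\{L\}$ and $\Ob=\{P,L\}$. Let $F_L$ be the product of the
values of $P$ and $B$. Listing values in the order $P,B,L$, put $\A=000$ and
$\T=\{000,010\}$. Setting $P$ to $1$ sends these valuations to $100$ and $111$,
and the second is discarded because $L$ is observable. Setting $P$ back to $0$
leaves $\{000\}$. Hence $[P{=}1][P{=}0]K(B{=}0)$ is true at $(\F,\T,\A)$.
Setting $P$ to $0$ straight away leaves $\T$ unchanged, so $[P{=}0]K(B{=}0)$ is
false there.
\end{proof}

\section{Axiom systems}\label{sec:axioms}

\head{With observables.}
Table~\ref{tab:ax} lists the system \LO{} of \citet{BSVX21}, with
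\ax{A_{[][]}} confined to $K$-free formulas. The axiom called \ax{OC_0} here
is what their Appendix~A.4 uses as the instance of \ax{OC} for the empty
assignment.\footnote{This reading is needed. In the soundness proof below,
only \ax{OC_0} relies on the members of $\T$ agreeing on $\Ob$. So the other
axioms and rules are also sound for structures in which an observable is
unknown, and in general they cannot derive \ax{OC_0}. We have also corrected a
misprint in \ax{!_\land}, whose two conjuncts carry the same letter in the
original.} The \emph{core} of the system is obtained by deleting the items
marked $\dagger$ and keeping \ax{A_{[][]}} only for atoms $\varphi$.

As usual, $\Psi\vdash\varphi$ means that
$(\psi_1\land\dots\land\psi_n)\to\varphi$ is derivable for some
$\psi_1,\dots,\psi_n\in\Psi$, with $n\geq0$. A system is \emph{sound} if
$\Psi\vdash\varphi$ always implies $\Psi\models\varphi$, and \emph{strongly
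complete} if the converse always holds.

\begin{table}[ht!]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\toprule
\ax{P}, \ax{MP} & propositional tautologies and modus ponens\\
\ax{A_1} & $[i]Y{=}y\to\neg[i]Y{=}y'$ \quad for $y\neq y'$\\
\ax{A_2} & $\bigvee_{y\in\R(Y)}[i]Y{=}y$\\
\ax{A_3} & $([i]Y{=}y\land[i]Z{=}z)\to[i,Y{=}y]Z{=}z$\\
\ax{A_4} & $[i,Y{=}y]Y{=}y$\\
\ax{A_5} $\dagger$ &
  $([i,Y{=}y]Z{=}z\land[i,Z{=}z]Y{=}y)\to[i]Z{=}z$ \quad for $Y\neq Z$\\
\ax{A_6} & $(X_0\rightsquigarrow X_1\land\dots\land
  X_{k-1}\rightsquigarrow X_k)\to\neg(X_k\rightsquigarrow X_0)$\\
\ax{A_7} & $[\emptyset]U{=}u\leftrightarrow[i]U{=}u$
  \quad for $U\in\U\setminus\dom i$\\
\ax{A_{[]}} & $Y{=}y\leftrightarrow[\emptyset]Y{=}y$\\
\ax{A_\neg} & $[i]\neg\varphi\leftrightarrow\neg[i]\varphi$\\
\ax{A_\land} &
  $[i](\varphi\land\psi)\leftrightarrow([i]\varphi\land[i]\psi)$\\
\ax{A_{[][]}} & $[i][j]\varphi\leftrightarrow[i;j]\varphi$
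  \quad for $K$-free $\varphi$\\
\midrule
\ax{K} & $K(\varphi\to\psi)\to(K\varphi\to K\psi)$\\
\ax{T}, \ax{4}, \ax{5} & $K\varphi\to\varphi$,\quad $K\varphi\to KK\varphi$,
  \quad $\neg K\varphi\to K\neg K\varphi$\\
\ax{N_K} & from $\vdash\varphi$ infer $\vdash K\varphi$\\
\ax{KL} & $[j]V{=}v\to K[j]V{=}v$
  \quad for $V\in\V$ and $\dom j=\W\setminus\{V\}$\\
\midrule
\ax{N_{=}}, \ax{N_!} & from $\vdash\varphi$ infer $\vdash[i]\varphi$,
  respectively $\vdash[\alpha!]\varphi$\\
\ax{K_!} & $[\alpha!](\varphi\to\psi)\to([\alpha!]\varphi\to[\alpha!]\psi)$\\
\ax{!_{=}} & $[\alpha!][i]Y{=}y\leftrightarrow(\alpha\to[i]Y{=}y)$\\
\ax{!_\neg} &
  $[\alpha!]\neg\varphi\leftrightarrow(\alpha\to\neg[\alpha!]\varphi)$\\
\ax{!_\land} & $[\alpha!](\varphi\land\psi)\leftrightarrow
  ([\alpha!]\varphi\land[\alpha!]\psi)$\\
\ax{!_K} & $[\alpha!]K\varphi\leftrightarrow
  (\alpha\to K(\alpha\to[\alpha!]\varphi))$\\
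\ax{!_!} $\dagger$ & $[\alpha!][\beta!]\varphi\leftrightarrow
  [(\alpha\land[\alpha!]\beta)!]\varphi$\\
\ax{{}_!RE} $\dagger$ & from $\vdash\alpha\leftrightarrow\beta$ infer
  $\vdash[\alpha!]\varphi\leftrightarrow[\beta!]\varphi$\\
\ax{{=}_!} $\dagger$ &
  $[i][\alpha!]\varphi\leftrightarrow[([i]\alpha)!][i]\varphi$\\
\midrule
\ax{OC_0} & $\bigvee_o K(\Ob{=}o)$\\
\ax{OC} $\dagger$ & $[i]\bigvee_o K(\Ob{=}o)$\\
\ax{PD} & $[i]K\varphi\leftrightarrow
  \bigvee_o\bigl(\pi_o\land[\pi_o!]K[i]\varphi\bigr)$
  \quad where $\pi_o:=[i](\Ob{=}o)$\\
\bottomrule
\end{tabular}
\caption{The system \LO, with the merging axiom restricted.}\label{tab:ax}
\end{table}

\begin{theorem}[Soundness and completeness with observables]\label{thm:main}
For every finite signature, the system of Table~\ref{tab:ax} is sound and
strongly complete for recursive epistemic causal models with observables. Its
core is already strongly complete. Hence so is every extension of the core,
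including the system with unrestricted \ax{A_{[][]}}.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\head{Without observables.}
The other three systems of \citet{BSVX21} concern the case $\Ob=\emptyset$. In
them \ax{A_{[][]}} is unrestricted, and the two epistemic systems have the
further axiom
\[
\ax{CM}:\qquad[i]K\varphi\leftrightarrow K[i]\varphi.
\]
The system $\mathsf{L}_C$ is the first block of Table~\ref{tab:ax}, for
formulas without $K$ or announcements, evaluated in causal models. The system
$\mathsf{L}_{\mathit{KC}}$ consists of the first two blocks and \ax{CM}, for
formulas without announcements. The system $\mathsf{L}_{\mathit{PAKC}}$
consists of the first three blocks and \ax{CM}, for all formulas. The next
statement collects their Theorems~2.10, 3.5 and~3.8.

\begin{theorem}[Soundness and completeness without observables]\label{thm:rest}
For every finite signature with $\Ob=\emptyset$, the systems $\mathsf{L}_C$,
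$\mathsf{L}_{\mathit{KC}}$ and $\mathsf{L}_{\mathit{PAKC}}$ are sound and
strongly complete for their respective languages over recursive models.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:rest}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Over finite signatures and recursive models, completeness for the logic of
observed interventions comes down to three short lemmas. The order of
elimination matters in this logic. Two experiments can teach more than the
single experiment with the same physical result, and working from the inside
out avoids ever identifying them in front of a knowledge operator.

It also follows that the items marked $\dagger$ are redundant. For
reversibility (\ax{A_5}) this goes back to \citet{GP98}, and for the
composition of announcements it parallels a fact about public announcement
logic \citep{WC13}. Theorem~\ref{thm:main} shows that the commutation axiom
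\ax{{=}_!} can be dropped as well.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\head{Soundness.}
The Boolean clauses give \ax{P} and \ax{MP}. The three necessitation rules
preserve validity because subformulas are evaluated only at pointed models.
The rule \ax{{}_!RE} does so because equivalent formulas define the same
subset of $\T$. For the remaining axioms, fix a pointed model $(\F,\T,\A)$.

\emph{Interventions.} An intervention leads to exactly one pointed model,
which gives \ax{A_1}, \ax{A_2}, \ax{A_\neg} and \ax{A_\land}. Axioms \ax{A_4},
\ax{A_7}, \ax{A_{[]}} and \ax{KL} can be read off \eqref{eq:main}, and
\ax{A_6} says that there is no cycle of parents. If $\A_i(Y)=y$, then $\A_i$
solves the $(i,Y{=}y)$-equations; this gives \ax{A_3}. By the same remark, the
antecedent of \ax{A_5} implies $\A_{i,Y=y}=\A_{i,Y=y,Z=z}=\A_{i,Z=z}$. This
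valuation satisfies the $i$-equations for all variables other than $Y$, and
also for all variables other than $Z$. So it is $\A_i$, and $\A_i(Z)=z$.

For \ax{A_{[][]}}, note that $(\F_i)_j=\F_{i;j}$ and that the $j$-equations of
$(\F_i,\A_i)$ are the $(i;j)$-equations of $(\F,\A)$. The two sides therefore
evaluate $\varphi$ at pointed models that differ at most in their sets of
valuations. By induction on formulas, that set is irrelevant to a $K$-free
$\varphi$.

\emph{Knowledge and announcements.} Axioms \ax{K}, \ax{T}, \ax{4} and \ax{5}
hold because $K$ quantifies over the fixed set $\T$, which contains $\A$. If
$\A\notin\T^\alpha$, the axioms \ax{K_!}, \ax{!_{=}}, \ax{!_\neg},
\ax{!_\land}, \ax{!_K} and \ax{!_!} hold vacuously. Otherwise $[\alpha!]$ leads
to one pointed model, with the same $\F$ and $\A$, which gives the first four.
Both sides of \ax{!_K} then say that $\varphi$ holds at $(\F,\T^\alpha,\B)$ for
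all $\B\in\T^\alpha$, and \ax{!_!} follows from
$(\T^\alpha)^\beta=\T^{\alpha\land[\alpha!]\beta}$.

\emph{Observables.} Put $C:=\T^{i,\A}$. The members of $\T$ agree on $\Ob$, and
so do those of $C_i$; this gives \ax{OC_0} and \ax{OC}. For $\B\in C$ we have
$\T^{i,\B}=C=C^{i,\B}$, and therefore
\begin{equation}\label{eq:cell}
(\F,\T,\B)\models[i]\varphi
\iff(\F_i,C_i,\B_i)\models\varphi
\iff(\F,C,\B)\models[i]\varphi.
\end{equation}
In \ax{PD}, the formula $\pi_o$ is true at $\A$ just for $o=\A_i|_{\Ob}$, and
for this $o$ we have $\T^{\pi_o}=C$. So the right-hand side says that
$(\F,C,\B)\models[i]\varphi$ for all $\B\in C$. By \eqref{eq:cell}, so does the
left-hand side. For \ax{{=}_!}, put $D:=C\cap\T^{[i]\alpha}$. If $\A\notin D$,
both sides are vacuously true. Otherwise $(\T^{[i]\alpha})^{i,\A}=D$, and
$(C_i)^\alpha=D_i$ by \eqref{eq:cell}. So both sides say that
$(\F_i,D_i,\A_i)\models\varphi$.

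\head{Completeness, step 1: reduction.}
From here on, derivability and consistency refer to the core. Each operator
$\Box$ among $K$, $[\alpha!]$ and $[i]$ has a necessitation rule and
distributes over implication (for $[i]$, by \ax{A_\neg} and \ax{A_\land}).
Hence
\begin{equation}\label{eq:re}
\vdash\varphi\leftrightarrow\psi
\quad\text{implies}\quad
\vdash\Box\varphi\leftrightarrow\Box\psi.
\end{equation}
Call a formula \emph{basic} if it has the form $[j]Y{=}y$, \emph{static} if it
is built from basic formulas by $\neg$, $\land$ and $K$, and \emph{reducible}
if it is provably equivalent to a static formula.

\begin{lemma}\label{lem:red}
Every formula is reducible.
\end{lemma}

\begin{proof}
Atoms are reducible by \ax{A_{[]}}. The reducible formulas are closed under
$\neg$ and $\land$ and, by \eqref{eq:re}, under $K$. It remains to show closure
under $[\alpha!]$, for reducible $\alpha$, and under $[i]$. By \eqref{eq:re} we
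may assume that the argument $\theta$ of the operator is static. In both cases
we use induction on the construction of $\theta$ from basic formulas.

\emph{(i) Announcements.} If $\theta$ is basic, then $[\alpha!]\theta$ is
equivalent to $\alpha\to\theta$ by \ax{!_{=}}. Otherwise \ax{!_\neg},
\ax{!_\land} or \ax{!_K} expresses $[\alpha!]\theta$, using only Boolean
connectives and $K$, in terms of $\alpha$ and formulas $[\alpha!]\eta$ with
$\eta$ an immediate subformula of $\theta$. All of these are reducible.

\emph{(ii) Interventions.} If $\theta$ is $[j]Y{=}y$, then $[i]\theta$ is
equivalent to the basic formula $[i;j]Y{=}y$ by an atomic instance of
\ax{A_{[][]}}. The Boolean steps are \ax{A_\neg} and \ax{A_\land}. If $\theta$
is $K\eta$, then by \ax{PD} the formula $[i]\theta$ is equivalent to
\[
\textstyle\bigvee_o\bigl(\pi_o\land[\pi_o!]K[i]\eta\bigr).
\]
By \ax{A_\neg} and \ax{A_\land}, each $\pi_o$ is equivalent to a Boolean
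combination of basic formulas. The formula $K[i]\eta$ is reducible by the
induction hypothesis. So the disjunction is reducible by~(i).
\end{proof}

\head{Completeness, step 2: a canonical model.}
Let $\Delta$ be a maximally consistent set of formulas. By \ax{A_1} and
\ax{A_2}, each assignment $i$ determines a valuation $v_i$ through
\[
v_i(Y)=y\quad\text{iff}\quad[i]Y{=}y\in\Delta.
\]
Put $\A^\Delta:=v_\emptyset$, and define $\F^\Delta$ by
$F^\Delta_V(j):=v_j(V)$ for $V\in\V$ and $\dom j=\W\setminus\{V\}$.

\begin{lemma}\label{lem:causal}
The pair $(\F^\Delta,\A^\Delta)$ is a causal model, and in it
$(\A^\Delta)_i=v_i$ for every assignment $i$.
\end{lemma}

\begin{proof}
If $X$ is a parent of $V$ in $\F^\Delta$, then $\Delta$ contains a disjunct of
$X\rightsquigarrow V$. So $\F^\Delta$ is recursive by \ax{A_6}. It now suffices
to show that $v_i$ solves the $i$-equations of $(\F^\Delta,\A^\Delta)$: their
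solution is unique, and the case $i=\emptyset$ gives compliance.

The equations for $\dom i$ hold by \ax{A_4}, and those for $\U\setminus\dom i$
by \ax{A_7}. Let $V\in\V\setminus\dom i$. Axiom \ax{A_3} says that extending an
assignment $k$ by $Y{=}v_k(Y)$ does not change $v_k$. Add to $i$, one at a
time, each missing variable $Y\neq V$ with the value $v_i(Y)$. The result is
the assignment $j=v_i|_{-V}$, and $v_j=v_i$. Hence
\[
v_i(V)=v_j(V)=F^\Delta_V(v_i|_{-V}).\qedhere
\]
\end{proof}

Now fix a maximally consistent set $\Gamma$. Let $\Omega$ be the collection of
maximally consistent sets that include $\{\psi\mid K\psi\in\Gamma\}$. By
\ax{T}, $\Gamma\in\Omega$. Put $\F:=\F^\Gamma$ and
$\T:=\{\A^\Delta\mid\Delta\in\Omega\}$.

\begin{lemma}[Truth Lemma]\label{lem:truth}
For every $\Delta\in\Omega$, the triple $(\F,\T,\A^\Delta)$ is a pointed model,
and it satisfies exactly the formulas in $\Delta$.
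\end{lemma}

\begin{proof}
By \ax{KL}, the formulas of $\Gamma$ that define $\F$ belong to every
$\Delta\in\Omega$. So $\F^\Delta=\F$, and by Lemma~\ref{lem:causal} the family
$\F$ is recursive and all members of $\T$ comply with it. By \ax{OC_0}, some
$K(\Ob{=}o)$ is in $\Gamma$. Then $\Ob{=}o$ is in every $\Delta\in\Omega$, so
$\A^\Delta|_{\Ob}=o$ by \ax{A_{[]}}. This proves the first claim.

Next, for $\Delta\in\Omega$ and any formula $\varphi$,
\begin{equation}\label{eq:K}
K\varphi\in\Delta\quad\text{iff}\quad
\varphi\in\Delta'\text{ for all }\Delta'\in\Omega.
\end{equation}
If $K\varphi\in\Gamma$, both sides hold: the left by \ax{4}, the right by the
definition of $\Omega$. If $K\varphi\notin\Gamma$, the left side fails by
\ax{5}. The set $\{\psi\mid K\psi\in\Gamma\}\cup\{\neg\varphi\}$ is then
consistent, since otherwise \ax{N_K} and \ax{K} would put $K\varphi$ in
$\Gamma$. It extends to a member of $\Omega$, so the right side fails too.

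For static formulas, the second claim follows by induction, for all
$\Delta\in\Omega$ at once. The basic case is Lemma~\ref{lem:causal}, as
$\F^\Delta=\F$. The Boolean cases hold by maximal consistency, and the case of
$K$ is \eqref{eq:K}. Any other formula is provably equivalent to a static one
by Lemma~\ref{lem:red}. The two belong to the same maximally consistent sets
and, by soundness, are true at the same pointed models.
\end{proof}

To finish, suppose that $\Psi\nvdash\varphi$, and extend
$\Psi\cup\{\neg\varphi\}$ to a maximally consistent set $\Gamma$. By
Lemma~\ref{lem:truth}, the pointed model $(\F,\T,\A^\Gamma)$ satisfies $\Psi$
and falsifies $\varphi$. So the core, and with it each of its extensions, is
strongly complete.\qed

\subsection{Proof of Theorem~\ref{thm:rest}}\label{app:rest}

\head{Soundness.}
When $\Ob=\emptyset$, we always have $\T^{i,\A}=\T$. Both sides of \ax{CM} then
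say that $(\F_i,\T_i,\B_i)\models\varphi$ for all $\B\in\T$. Also
$(\T_i)_j=\T_{i;j}$, so the two sides of \ax{A_{[][]}} evaluate $\varphi$ at
the same pointed model, whatever $\varphi$ is. The other axioms and rules were
treated above; for $\mathsf{L}_C$, identify $(\F,\A)$ with $(\F,\{\A\},\A)$.

\head{Completeness.}
Work in the language and the system in question. For
$\mathsf{L}_{\mathit{PAKC}}$, the proof of Lemma~\ref{lem:red} applies with
\ax{CM} in place of \ax{PD}. The other two systems lack the rule \ax{N_{=}}.
For them, show by induction on $\varphi$ that $\varphi$ and all formulas
$[i]\varphi$ are reducible. For an atom, use \ax{A_{[]}} and the fact that
$[i]\varphi$ is basic. For $\neg$, $\land$ and $K$, use the closure of the
reducible formulas under these operators, together with \ax{A_\neg},
\ax{A_\land} and \ax{CM}. For $\varphi=[j]\psi$, the hypothesis on $\psi$
covers both $[j]\psi$ and $[i;j]\psi$, and the latter is equivalent to
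$[i]\varphi$ by \ax{A_{[][]}}.

Step~2 now applies to the two epistemic systems, since it used \ax{OC_0} only
to secure agreement on $\Ob$. For $\mathsf{L}_C$, static formulas are Boolean
combinations of basic ones. So Lemma~\ref{lem:causal}, reducibility and
soundness show that $(\F^\Gamma,\A^\Gamma)$ satisfies any given maximally
consistent $\Gamma$.\qed

\end{document}
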